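# Only Two Tent Maps Have a Shortcut: Size Lower Bounds for Neural Networks with Floor Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatziafratis, Nagarajan and Panageas proved that the $t$-th iterate of the tent map $\rho|x|-1$, for suitable slopes $\rho$, is hard for small networks because it oscillates about $\rho^t$ times. This argument says nothing once a gate can oscillate infinitely often. We determine what survives when floor gates are allowed alongside ReLUs, with unrestricted depth and real weights. Among all slopes in $(\sqrt2,2]$, exactly two become easy: Telgarsky's slope $2$ and the golden ratio, the slope of period three. Nine gates compute any of their iterates. Every other slope needs $\Theta(t)$ gates. If $\rho$ is not an algebraic integer, the number of gates needed for arbitrarily accurate approximation is $t\log_2\rho+o(t)$, so the bound suggested by oscillations is both valid and optimal. For all slopes outside a set of Hausdorff dimension zero, a linear lower bound holds even at constant $L^1$ error.

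## 1 Introduction

Composition is the simplest source of functions that are hard for small neural networks. Telgarsky (2016) observed that the iterates of the triangle map oscillate exponentially often, which a small shallow network cannot do. Chatziafratis, Nagarajan, Panageas and Wang (2020) traced such oscillations to periodic orbits. Chatziafratis, Nagarajan and Panageas (2020), henceforth CNP, found the growth rate forced by each odd period and obtained $L^1$ lower bounds for the corresponding tent maps. Later work replaced periods by topological entropy (Bu et al., 2020) and by itineraries (Sanford and Chatziafratis, 2022).

All these results bound the number of oscillations of the network, so they stop at gates with finitely many pieces, such as semi-algebraic ones. A single floor gate defeats this bound. Floor gates and periodic activations are known to improve approximation rates dramatically (Yarotsky and Zhevnerchuk, 2020; Shen et al., 2021), and they trivialize Telgarsky's example, which is a periodic function. This leads to our question:

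*Is an iterated tent map hard only because it oscillates, or does it stay hard when oscillations are free?*

We answer this for every slope in $(\sqrt2,2]$, a range containing all the odd-period examples of CNP.

- The period-three example, which gives the strongest of their period-specific bounds, collapses to constant size. So does Telgarsky's. No other slope does.
- For all but countably many slopes, the growth rate of the oscillations gives the exact asymptotic number of gates.
- For almost every slope, hardness persists at constant $L^1$ error.

### 1.1 Background on tent maps

Fix $1<\rho\le2$ and let $f(x)=\rho|x|-1$ on $[-1,1]$. The image of $f$ is the *core* $[-1,\rho-1]$, which $f$ maps onto itself. If $\rho>\sqrt2$, every nondegenerate interval is mapped onto the core by all sufficiently high iterates (see Brucks and Bruin, 2004).

For odd $p\ge3$, CNP take the largest root $\rho_p$ of $z^p-2z^{p-2}-1$. These slopes decrease strictly from $\rho_3=\phi=(1+\sqrt5)/2$ towards $\sqrt2$.

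### 1.2 Floor gates and $L^1$ error

A *network* is a sequence of gates. Each gate applies either $\mathrm{ReLU}$ or $\lfloor\cdot\rfloor$ to a real affine combination of the input and all earlier gates. The output is another such combination, and the *size* is the number of gates. An absolute value or a minimum of two numbers costs one gate. Any fixed periodic piecewise linear activation costs $O(1)$ gates.

Let $S_\rho(t,\eta)$ be the least size of a network $g$ with $\int_{-1}^1|f^t-g|\le\eta$, and let
$$S_\rho(t)=\max_{\eta>0}S_\rho(t,\eta).$$
Lower bounds on $S_\rho(t)$ apply in particular to exact representation. Clearly $S_\rho(t)\le t$. A network with $s$ ReLUs and no floor gates has at most $2^s$ affine pieces, so for such networks counting gives $s\ge t\log_2\rho$.

### 1.3 Our contributions

Our first result classifies the slopes.

**Theorem 1.1 (Dichotomy).** *Let $\sqrt2<\rho\le2$. If $\rho\in\{\phi,2\}$, every $f^t$ is computed exactly by at most nine gates. Otherwise $S_\rho(t)=\Theta(t)$.*

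In particular, $p=3$ is the only odd period whose example has a shortcut. Our second result finds the constant.

**Theorem 1.2 (Exact rate).** *If $\rho\in(1,2)$ is not an algebraic integer, then*
$$t\log_2\rho\le S_\rho(t)\le t\log_2\rho+o(t).$$
*If $\rho=a/b$ with $a,b$ positive integers, the error term is $O(\log t)$, and already $S_\rho(t,a^{-t}/24)\ge t\log_2\rho-1$.*

Our third result uses constant $L^1$ error, as CNP do.

**Theorem 1.3 (Constant error).** *For every $\rho\in(1,2)$ outside a set of Hausdorff dimension zero, there is $\varepsilon>0$ such that $S_\rho(t,\varepsilon)=\Theta(t)$.*

In place of oscillations, we use the fact that a small network often commutes with taking averages. This adapts the midpoint lemma of Lubin, Vielma and Zadik (2022) from integer programming. For $f^t$, commuting with an average is an identity in $\mathbb Q(\rho)$, which we test at the Galois conjugates of $\rho$.

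The closest lower bounds we know at unrestricted depth are those of Vardi et al. (2021), which concern ReLU networks and are linear in the input dimension. Like them, we use the real communication model of Krajíček (1998), in our case for Theorem 1.3. We know of no earlier lower bound for iterated maps that allows floor gates. Other borrowed ideas are credited where they appear.

## 2 Preliminaries

The letters $c,C$ denote positive constants independent of $t$. We ignore the countably many points whose orbit hits $0$. Put
$$\sigma_i(x)=\prod_{j<i}\operatorname{sign}f^j(x),\qquad z_t(x)=\sum_{i=1}^t\sigma_i(x)\rho^{-i}.$$
By induction,
$$f^t(x)=\sigma_t(x)\rho^t\,(x-z_t(x)),\qquad z_{n+t}=z_n+\sigma_n\rho^{-n}\,z_t\circ f^n.\tag{1}$$

**Definition 2.1 (Pieces and branches).** The points with given $\sigma_1,\dots,\sigma_n$ form an interval, called a *piece* of $f^n$. Its length is at most $2\rho^{-n}$. We write $N_n(D)$ for the number of pieces meeting an interval $D\subseteq[-1,1]$. A *branch of $f^n$ onto $U$* is a subinterval of the closure of a piece that $f^n$ maps onto $U$.

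We collect some standard consequences of expansion.

**Lemma 2.2.** *Let $\sqrt2<\rho<2$. There are a constant $C_0$ and a nondegenerate closed interval $U$ with the following properties.*

1. *$N_n(D)\le2^{1+n/2}+C_0\rho^n|D|$.*
2. *For each $\delta>0$ and all large $n$, every interval of length at least $\delta$ contains a branch of $f^n$ onto $U$.*
3. *For some $n_1$, the interval $U$ contains two disjoint increasing branches $U_0,U_1$ of $f^{n_1}$ onto $U$.*

*Proof.* The turning points of $f^2$ are $0,\pm1/\rho$, so $N_2(D)\le2+4|D|$. The images under $f^n$ of its pieces within $D$ have total length $\rho^n|D|$. Hence $N_{n+2}(D)\le2N_n(D)+4\rho^n|D|$, and part 1 follows since $\rho^2>2$.

By part 1, for $|D|\ge\delta$ and $n$ large, one of these images has length at least $1/(2C_0)$. It therefore contains one of finitely many fixed intervals $E_i$. Choose $j$ such that $f^j$ maps every $E_i$ onto the core. Take $U$ in the core, avoiding the $f^j$-images of the endpoints of the pieces of $f^j$ within the $E_i$. Each $E_i$ then contains a branch of $f^j$ onto $U$, which proves part 2.

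Finally, $U$ contains three disjoint branches of some $f^n$ onto $U$, and two of them have the same orientation. If they are decreasing, follow each by the first of the two and double $n$. ∎

We write $w_e$ for the value of $z_{n_1}$ on $U_e$. Thus $U_e=w_e+\rho^{-n_1}U$, and $\tau:=w_1-w_0$ is a nonzero element of $\mathbb Q(\rho)$.

Section 4 also needs the following result of Erdős (1940) and Kahane (1971); see Shmerkin (2014, Section 2) for this formulation.

**Lemma 2.3 (Erdős–Kahane).** *For every $\rho>1$ outside a set of Hausdorff dimension zero there is $\delta_0>0$ such that, for all large $N$ and all $\omega\in[1,\rho]$, at least $\delta_0N$ integers $0\le i<N$ satisfy $\operatorname{dist}(\omega\rho^i,\mathbb Z)\ge\delta_0$.*

## 3 Averages and conjugates

**Lemma 3.1 (Averaging).** *Let $g$ be a network of size $s$ and let $k\ge2$. The line can be colored measurably with at most $k^s$ colors so that any $x_1,\dots,x_k$ of the same color, with mean $\bar x$, satisfy $g(\bar x)=\frac1k\sum_ig(x_i)$.*

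*Proof.* The color of $x$ records which ReLUs have nonnegative input, and the output of each floor gate modulo $k$. We show by induction that each gate's output at $\bar x$ is the mean of its outputs at the $x_i$. By the induction hypothesis this holds for its input.

For a ReLU, all $k$ inputs lie on the same side of $0$, so the claim follows. For a floor gate, the $k$ outputs are congruent modulo $k$, so their mean $\bar n$ is an integer. The mean input lies in $[\bar n,\bar n+1)$, so its floor is $\bar n$. ∎

**Lemma 3.2.** *Let $x_1,\dots,x_k$ be independent samples from a bounded density on $[-1,1]$. With probability at least $k^{-(k-1)S_\rho(t)}$,*
$$\sigma_t(x_1)=\dots=\sigma_t(x_k)=\sigma_t(\bar x)\quad\text{and}\quad z_t(\bar x)=\frac1k\sum_iz_t(x_i).\tag{2}$$

*Proof.* Write $\Delta g=\frac1k\sum_i g(x_i)-g(\bar x)$. With $K$ colors, the samples share a color with probability at least $K^{-(k-1)}$, by convexity. In that case $\Delta g=0$.

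Take networks of size at most $S_\rho(t)$ converging to $f^t$ in $L^1$. Since $\bar x$ also has bounded density, $\Delta g\to\Delta f^t$ in mean. So the stated bound holds for the event $|\Delta f^t|\le\theta$ for every $\theta>0$, and hence for the event $\Delta f^t=0$.

Once the pieces containing the $k+1$ points are fixed, $\Delta f^t$ is affine in $(x_1,\dots,x_k)$. It vanishes on a set of positive measure only if all its coefficients vanish. By (1), this is condition (2). ∎

Call a family of nondegenerate intervals *incompatible* if (2), with $k=2$, fails for almost every pair of points taken from two different members. Sampling a uniform member and then a uniform point in it gives the following.

**Corollary 3.3.** *If there are $N$ incompatible intervals, then $S_\rho(t)\ge\log_2N$.*

### 3.1 Size matches the oscillation rate

The upper bound in Theorem 1.2 needs a lookup table. Storing values in an irrational winding is a known device (see Yarotsky, 2021). What matters here is that the address costs exactly one gate per bit.

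**Lemma 3.4 (Lookup).** *There is a network with $\nu$ ReLUs whose outputs $y(n)$, for $n=0,\dots,2^\nu-1$, are linearly independent over $\mathbb Q$. Any real function of $n$ can then be approximated arbitrarily well with one further floor gate.*

*Proof.* Put $y_0=n+\frac12$ and
$$y_j=y_{j-1}-(2+\gamma_j)\,\mathrm{ReLU}(y_{j-1}-2^{\nu-j}),\qquad y(n)=y_\nu.$$
If all $\gamma_j=0$, then $y_j$ is a half-integer in $(0,2^{\nu-j})$, so $y_\nu=\frac12$. Undoing the reflections shows that the set $T(n)$ of active gates determines $n$.

Now choose the $\gamma_j$ algebraically independent and so small that no $T(n)$ changes. Then $y(n)$ is a multilinear polynomial over $\mathbb Q$ in the $\gamma_j$ with $j\in T(n)$. The coefficient of their product is $\pm(n+\frac12-2^{\nu-\min T(n)})\ne0$, or $\frac12$ if $T(n)$ is empty. In a nontrivial rational relation, the product belonging to an inclusion-maximal $T(n)$ could not cancel. This proves independence.

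By Kronecker's theorem, the vectors $(w\,y(n)\bmod1)_n$, for $w\in\mathbb R$, are dense in the torus. An affine function of $wy-\lfloor wy\rfloor$ therefore approximates any table. ∎

*Proof of Theorem 1.2.* **Lower bound.** Let $x_1,x_2$ lie in different pieces of $f^t$, and let $i$ be the first index with $\sigma_i(x_1)\neq\sigma_i(x_2)$. Pieces are intervals, so $\bar x$ shares their first $i-1$ signs. Hence
$$\rho^t\Big(\frac{z_t(x_1)+z_t(x_2)}2-z_t(\bar x)\Big)\tag{3}$$
is an integer polynomial in $\rho$ with leading term $\pm\rho^{t-i}$. It is nonzero because $\rho$ is not an algebraic integer. Two uniform points lie in the same piece with probability at most $\rho^{-t}$, so Lemma 3.2 gives $2^{-S_\rho(t)}\le\rho^{-t}$.

Now let $\rho=a/b$, so that $b\ge2$ and (3) has absolute value at least $b^{-t}$. Put $\theta=b^{-t}/8$. If the three signs $\sigma_t$ agree, then $|\Delta f^t|\le\theta$ forces $x_1,x_2$ into one piece.

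For fixed $x_2$, the function $\Delta f^t$ of $x_1$ has at most $2^{t+1}$ pieces, with slope $\pm\rho^t$ wherever $\sigma_t(x_1)\ne\sigma_t(\bar x)$. The same holds with the variables exchanged. Thus
$$\Pr[|\Delta f^t|\le\theta]\le\rho^{-t}+2^{t+2}\theta\rho^{-t}\le\tfrac32\rho^{-t}.$$
If $g$ has size $s$ and error $\eta\le a^{-t}/24$, then $\mathbb E|\Delta f^t-\Delta g|\le\frac32\eta\le\frac12\theta\rho^{-t}$. Lemma 3.1 and Markov's inequality give $2^{-s}\le2\rho^{-t}$.

**Upper bound.** Let $\nu=\lceil t\log_2\rho\rceil$. The gate $n=\lfloor2^\nu(x+1)/3\rfloor$ divides $[-1,1]$ into cells of length at most $3\rho^{-t}$. Call $j<t$ a *cut* of a cell $D$ if $0$ is interior to $f^j(D)$. Let $q$ be the largest number of cuts of any cell.

The function $\rho^{t-j-1}f^{j+1}$ equals $|\rho^{t-j}f^j|$ minus a constant. Unless $j$ is a cut, this absolute value is multiplication by a fixed sign on $D$. So on each cell
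$$f^t(x)=\Big|\cdots\big||\rho^tx-a_1|-a_2\big|\cdots-a_{q+1}\Big|-a_{q+2},$$
with constants $a_i=a_i(n)$. Surplus absolute values are centered outside the range of their argument, and one of them fixes the final sign. The expression is $1$-Lipschitz in each $a_i$. By Lemma 3.4, we can approximate $f^t$ uniformly to any accuracy with $\nu+2q+4$ gates.

It remains to bound $q$. Two cuts $j<j'$ of one cell satisfy
$$|f^{j'-j}(0)|\le|f^{j'}(D)|\le3\rho^{j'-t}.$$
For $i\ge1$, the number $f^i(0)$ is an integer polynomial in $\rho$ with leading coefficient $\pm1$, so it is nonzero. Hence for each $M$, the cuts before time $t-O_M(1)$ are more than $M$ apart, and $q=o(t)$.

If $\rho=a/b$, then $|f^i(0)|\ge b^{-i}$, so $j'-j\ge c(t-j')-C$. The distances of the cuts from $t$ then grow geometrically, and $q=O(\log t)$. ∎

### 3.2 The two shortcuts

Let $d_t=(f^t+1)/2$, so that $d_1=\rho|x|/2$ and $d_{t+1}=\rho|d_t-\frac12|$. For a discrete set $M\subset\mathbb R$, write $M\pm\frac12$ for the union of its two translates. If all gaps of $M$ are at least $1$, then
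$$\big|\operatorname{dist}(u,M)-\tfrac12\big|=\operatorname{dist}(u,M\pm\tfrac12).$$
As long as the gaps stay at least $1$, the formula
$$d_t(x)=\operatorname{dist}(\rho^tx/2,\,M_t),\qquad M_{t+1}=\rho\,(M_t\pm\tfrac12),\tag{4}$$
therefore passes from $t$ to $t+1$.

For $\rho=2$, take $M_1=2\mathbb Z$. Then $M_t=2\mathbb Z+1$ for $t\ge2$, and two gates suffice. For $\rho=\phi$ we use the classical cut-and-project description of the Fibonacci chain.

**Lemma 3.5.** *For $\rho=\phi$, nine gates compute $f^t$.*

*Proof.* Let $*$ denote conjugation in $\mathbb Q(\phi)$. For real $a$ and $w\notin\mathbb Q(\phi)$, put
$$M(a,w)=a+\{v\in\mathbb Z[\phi]:w<v^*<w+\phi\}.$$
Writing $v=n+b/\phi$ gives $v^*=n-b\phi$. So the points of $M(a,w)$ are
$$m_n=a+n+\phi^{-1}\lfloor(n-w)/\phi\rfloor,\qquad n\in\mathbb Z.$$
The gaps are $1$ and $\phi$, and two long gaps occur in a row since $1/\phi>1/2$. Choose $a$ so that these two gaps meet at $0$. Then (4) holds for $t=1$.

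Passing to $M\pm\frac12$ replaces $a$ by $a-\frac12$ and lengthens the window for $v^*$ to $\phi+1=\phi^2$. Multiplication by the unit $\phi$ shrinks the window back to length $\phi$. Hence every $M_t$ has the form $M(a,w)$.

Finally, $m_n\in(\alpha n+\beta-1/\phi,\ \alpha n+\beta]$, where $\alpha=1+\phi^{-2}$ and $\beta=a-w\phi^{-2}$. For $n=\lfloor(u-\beta)/\alpha\rfloor$ we have $m_n\le u<m_{n+2}$. So $\operatorname{dist}(u,M_t)=\min_{0\le i\le2}|u-m_{n+i}|$, which takes four floors and five ReLUs. ∎

To finish Theorem 1.1, we must treat the algebraic integers $\rho\in(\sqrt2,2)$ other than $\phi$. There are three cases, according to the position of the other conjugates of $\rho$.

### 3.3 A conjugate outside the unit circle

In this subsection and the next, $*$ is the embedding of $\mathbb Q(\rho)$ that sends $\rho$ to a conjugate $\lambda\ne\rho$.

**Lemma 3.6.** *If $|\lambda|>1$, then $S_\rho(t)=\Omega(t)$.*

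*Proof.* The function $\Phi=\sum_{i\ge1}\sigma_i\lambda^{-i}$ is bounded, and continuous on the set of points whose orbit avoids $0$. By (1),
$$\Phi=z_n^*+\sigma_n\lambda^{-n}\,\Phi\circ f^n.\tag{5}$$
Suppose that $\Delta\Phi$, with $k=2$, vanished on $U\times U$ wherever it is defined. Then $\Phi$ has zero second distributional derivative on the interior of $U$, so $\Phi(x)=\alpha x+\beta$ almost everywhere there. Equation (5) on a branch inside $U$ gives $\alpha=\alpha(\rho/\lambda)^n$ for all large $n$, so $\alpha=0$. On $U_e$ it then gives $\beta=w_e^*+\lambda^{-n_1}\beta$. This contradicts $w_0\ne w_1$.

By continuity, there are intervals $V_0,V_1\subset U$ with $|\Delta\Phi|\ge c$ on $V_0\times V_1$. By Lemma 2.2 we may shrink them to branches of one iterate $f^n$ onto $U$. For $e\in\{0,1\}^J$, let $V_e$ be the interval of points with $f^{jn}(x)\in V_{e_j}$ for $0\le j<J$.

If $e$ and $e'$ first differ at position $j$, then $V_e$ and $V_{e'}$ lie in one branch of $f^{jn}$. So (5) gives $|\Delta\Phi|\ge c|\lambda|^{-jn}$ on $V_e\times V_{e'}$. On the other hand, (2) implies $\Delta z_t^*=0$, hence $|\Delta\Phi|\le C|\lambda|^{-t}$. For $J=t/n-O(1)$ the $2^J$ intervals are therefore incompatible, and Corollary 3.3 applies. ∎

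### 3.4 A conjugate on the unit circle

Now suppose $|\lambda|=1$, as happens for Salem numbers. Note that $\lambda$ is not a root of unity. The sum $W_t=\operatorname{Re}z_t^*$ rarely drifts linearly. We construct a Cantor set on which it does drift, and whose averages are too spread out to do the same.

**Claim 1.** *For every $\kappa>0$, the set $\{W_t\ge\kappa t\}$ has measure at most $Ce^{-ct}$.*

*Proof.* Take $n\ge2$ so large that $2^{1+n/2}\rho^{-n}\le\frac14$ and $(1+20C_0)/n\le\kappa/2$. Put $\theta=n^{-2}$ and $G_{t,\zeta}=\exp(\theta\operatorname{Re}(\zeta z_t^*))$ for $|\zeta|=1$.

Since $\sigma_i\rho^i$ is the derivative of $f^i$, we have $|\int_D\sigma_i|\le2\rho^{-i}$ for every interval $D$. These bounds sum to less than $5$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$G_{n,\zeta}\le2,\qquad\int_DG_{n,\zeta}\le(1+\theta)|D|+5\theta.$$
Suppose that $\int_DG_{t,\zeta}\le B(|D|+10\theta)$ for all $D$ and $\zeta$. This holds with $B=2$ when $t<n$. On each piece of $f^n$ we have $G_{n+t,\zeta}=G_{n,\zeta}\cdot G_{t,\zeta'}\circ f^n$ for some $\zeta'$. Changing variables on each piece,
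$$\int_DG_{n+t,\zeta}\le B\Big(\int_DG_{n,\zeta}+20\theta\rho^{-n}N_n(D)\Big)\le B\,(1+\theta+20C_0\theta)(|D|+10\theta).$$
Thus $\int G_{t,1}\le Ce^{\theta\kappa t/2}$, and Markov's inequality finishes the proof. ∎

**Lemma 3.7.** *If $|\lambda|=1$, then $S_\rho(t)=\Omega(t)$.*

*Proof.* Let $J=\lfloor t/n_1\rfloor$. For $e\in\{0,1\}^J$, consider the interval $\sum_{j<J}w_{e_j}\rho^{-jn_1}+\rho^{-Jn_1}U$. On it,
$$W_t=\sum_{j<J}\operatorname{Re}(w_{e_j}^*\lambda^{-jn_1})+O(1).$$
Choose each $e_j$ to maximize its term. The powers of $\lambda^{n_1}$ and of $\lambda^{2n_1}$ have bounded partial sums. Using $|\cos y|\ge\cos^2y$, the total is
$$\tfrac12\sum_{j<J}|\operatorname{Re}(\tau^*\lambda^{-jn_1})|+O(1)\ \ge\ \tfrac14|\tau^*|J-O(1)\ \ge\ 2\kappa t$$
for some $\kappa>0$ and all large $t$.

Let $q$ be a large constant and $I=\lfloor J/q\rfloor$. Replace $e_0,e_q,\dots,e_{(I-1)q}$ by independent fair bits, and pick a uniform point of the resulting interval. Every such sample has $W_t\ge\kappa t$. So (2) forces $W_t(\bar x)\ge\kappa t$.

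We now bound the density of $\bar x$. Let $r=\rho^{-qn_1}$ and $Q=\lfloor1/r\rfloor$. The sum of $k$ samples is
$$\text{constant}+\tau\sum_{i<I}d_ir^i+\text{noise},$$
where the $d_i$ are independent $\mathrm{Binomial}(k,\frac12)$ variables. The noise is independent of them, has density $O(\rho^t)$, and lies in an interval of length $O(k\rho^{-t})$.

Write $d_i=Qa_i+b_i$ with $0\le b_i<Q$. For fixed $(a_i)$, different choices of $(b_i)$ give sums $\sum d_ir^i$ at least $r^{I-1}$ apart. By unimodality, for $k$ large in terms of $q$,
$$\sum_a\max_{0\le b<Q}\Pr[d_i=Qa+b]\le\frac1Q+2\max_m\Pr[d_i=m]\le\frac2Q\le4r.$$
So $\sum d_ir^i$ lies in a given interval of length $O(k\rho^{-t})$ with probability $O_{k,q}((4r)^I)$. Since $r^I=O_q(\rho^{-t})$, the density of $\bar x$ is $O_{k,q}(4^{t/q})$.

By Claim 1, condition (2) has probability $O_{k,q}(4^{t/q}e^{-ct})$, where $c$ does not depend on $q$ or $k$. This is exponentially small for large $q$, and Lemma 3.2 applies. ∎

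### 3.5 All other conjugates inside the unit circle

Now $\rho$ is a Pisot number. Its norm has absolute value less than $2$, so it is a unit. If it were quadratic, then $\rho+1/\rho$ or $\rho-1/\rho$ would be an integer, forcing $\rho=\phi$. So its degree $d$ is at least $3$.

The interval window of Lemma 3.5 is now replaced by a fractal of the kind introduced by Rauzy (1982). We show that this fractal is nowhere convex along its boundary, in the spirit of Bowen's (1978) theorem that Markov partitions are not smooth.

Let $v\mapsto v^*\in V\cong\mathbb R^{d-1}$ collect the other embeddings of $\mathbb Q(\rho)$, taking one from each complex pair. Let $A$ be multiplication by $\rho$ on $V$, so that $\|A\|<1$ and $|\det A|=1/\rho$. Write $B_r$ for the open ball of radius $r$ about $0$. We repeatedly use that only finitely many $v\in\mathbb Z[\rho]$ have both $|v|$ and $|v^*|$ below a given bound.

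The orbit of $0$ obeys $v\mapsto\pm\rho v-1$, so it is bounded in both senses and is therefore finite. It cuts the core into intervals $I_1,\dots,I_h$. Each $I_i$ has a constant sign $\epsilon_i$ and is mapped onto a union of these intervals. Write $i\to j$ if $f(I_i)\supseteq I_j$. This graph is strongly connected.

The intercepts
$$b_t=\sigma_t\rho^tz_t=\sigma_t\rho^tx-f^t(x)$$
satisfy $b_0=0$ and $b_{t+1}=\operatorname{sign}(f^t)\rho b_t+1$. By the contraction principle there are nonempty compact sets $R_j\subset V$ with
$$R_j=\bigcup_{i\to j}(\epsilon_iAR_i+1^*).$$
Let $R=\bigcup_jR_j$. Iterating $n$ times expresses $R$ as the union of the *level-$n$ tiles*
$$\sigma_n(x)A^nR_i+b_n(x)^*,\qquad x\in I_i,\quad1\le i\le h.\tag{6}$$
Applying $A^{-n}$ turns each tile into $\pm R_i+v^*$, where $v=\rho^{-n}b_n\in\mathbb Z[\rho]$ and $|v|\le2$. The differences of such points $v^*$ form a locally finite set. This has two consequences.

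*Positive volume.* Since $|b_n-\sigma_n\rho^nx|\le1$, the function $b_n$ takes at least $c\rho^n$ values on the core. The corresponding points $v^*$ are uniformly separated, so $R+A^nB_C$ has volume at least $c\rho^n|\det A|^n=c$. Letting $n\to\infty$ shows that $R$ has positive volume. By strong connectivity, so does every tile.

*Finitely many types.* For $p\in R$ and $n\ge0$, let $Y(p,n)=A^{-n}(R-p)$. The union of its rescaled tiles that meet $B_3$ is a bounded translate of one of finitely many sets. We can thus sort the pairs $(p,n)$ into finitely many *types* such that, within a type,
$$Y(p',n')\cap B_2=(Y(p,n)+a)\cap B_2\quad\text{for some }|a|\le\tfrac14.\tag{7}$$

**Claim 2.** *The intersection of $R$ with a closed ball centered on $\partial R$ is never convex.*

*Proof.* Suppose that such an intersection $K$ is convex. It contains a tile, so it has nonempty interior. For an open subset $O$ of the ball that meets $\partial R$, let $L(O)$ be the common kernel of the linear functionals supporting $K$ at points of $\partial K\cap O$. Choose $O$ so that $L=L(O)$ has maximal dimension.

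Assume first that $L$ has codimension at least $2$. Finitely many translates of $L$ cannot cover the hypersurface $\partial K\cap O$. Choose more points on it than there are types, pairwise distinct modulo $L$. For large $n$, two of them give pairs $(p,n),(p',n)$ of the same type.

By (7), $R$ agrees with $R+u$ on $p'+A^nB_2$, where $u=p'-p+A^na$. For large $n$ we have $u\notin L$. A functional supporting $K$ at $x\in p+A^nB_1$ then has a local maximum on $K$ at $x+u$. By convexity this maximum is global, so the functional vanishes on $u$. Thus $L(p+A^nB_1)$ contains both $L$ and $u$, contradicting maximality.

So $L$ has codimension $1$, and near some point $p$ the set $R$ is a half-space $\{\ell\le\ell(p)\}$. For large $n$, $Y(p,n)$ agrees on $B_3$ with $\{\ell\circ A^n\le0\}$. Two such $n$ give the same type, so $\ell\circ A^N$ is a multiple of $\ell$ for some $N\ge1$.

The $N$-th powers of the conjugates of $\rho$ are distinct, since otherwise a Galois automorphism would give $\rho^N=\lambda^N$ with $|\lambda|<1$. Hence $\ell$ is a multiple of the coordinate of a real embedding. In particular, $v\mapsto\ell(v^*)$ is injective.

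For large $n$, any level-$n$ tile that meets the bounding hyperplane near $p$ has maximum of $\ell$ equal to $\ell(p)$. By injectivity, its translation $b_n^*$ is determined by its index $i$ and its sign. So at most $2h$ tiles, with diameters tending to $0$, cover a fixed open part of the hyperplane. This is impossible, since the hyperplane has dimension $d-2\ge1$. ∎

**Lemma 3.8.** *If $\rho$ is a Pisot number of degree at least $3$, then $S_\rho(t)=\Omega(t)$.*

*Proof.* Let $p\in\partial R$ and $Y=Y(p,n)$. By Claim 2, the compact set $Y\cap\overline{B_{1/4}}$ is not convex. It therefore contains two boundary points of $Y$ joined by an open segment that misses $Y$.

Choose such points for one representative of each type that occurs on $\partial R$, and transfer them by (7). We obtain $c_1>0$ such that, for every $p\in\partial R$ and $n\ge0$, there are
$$y_0,y_1\in\partial Y(p,n)\cap B_1\quad\text{with}\quad\operatorname{dist}\Big(\frac{y_0+y_1}2,\,Y(p,n)\Big)\ge c_1.$$
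Fix $n$ with $\sum_{i\ge1}\|A\|^{in}\le c_1/2$. Grow a binary tree of depth $J$ in $\partial R$: a node $p$ at depth $j$ has children $p+A^{jn}y_0$ and $p+A^{jn}y_1$, with $y_0,y_1$ taken from $Y(p,jn)$. If the last common ancestor of two leaves has depth $j$, their midpoint $m$ satisfies
$$\operatorname{dist}(A^{-jn}m,\,A^{-jn}R)\ge c_1/2.\tag{8}$$
By (6), each leaf lies in $b_t(x)^*+A^tB_C$ for all $x$ in some interval of the core. Suppose that points from the intervals of two different leaves satisfy (2). Then $b_t(\bar x)$ is the mean of their intercepts. As $\bar x$ lies in the core, (6) gives $m\in R+A^tB_{2C}$.

This contradicts (8) once $2C\|A\|^{t-Jn}<c_1/2$. So there are $2^J$ incompatible intervals with $J=t/n-O(1)$. ∎

Section 3.2, Theorem 1.2 and Lemmas 3.6–3.8 together prove Theorem 1.1.

**Remark (Depth-width trade-offs).** These proofs bound the number of colors, so they also give trade-offs in the form used by CNP. Suppose that the ReLUs form $l$ layers of width $u$, with $m$ floor gates placed anywhere. Regard the floor outputs as extra inputs. Given the activation pattern of the earlier layers, a layer defines $u$ hyperplanes in $\mathbb R^{m+1}$, and so has at most $(u+1)^{m+1}$ patterns. There are thus at most $k^m(u+1)^{l(m+1)}$ colors.

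For every slope in $(\sqrt2,2)$ other than $\phi$, arbitrarily accurate approximation therefore requires $l(m+1)\log(u+1)=\Omega(t)$. If $\rho$ is not an algebraic integer, it requires $2^m(u+1)^{l(m+1)}\ge\rho^t$.

## 4 Constant $L^1$ error

We construct a test function that correlates with $f^t$ but with no small network. Let $F$ be $f^t$ extended by zero to $\mathbb R$, and write $e(y)=e^{2\pi iy}$.

The first step pairs branches to produce cancellation. Bufetov and Solomyak (2014) combine such pairings with the Erdős–Kahane argument for substitution flows. Our version needs no Markov partition.

**Lemma 4.1.** *If $\rho\in(\sqrt2,2)$ satisfies the conclusion of Lemma 2.3, then $|\widehat F(\xi)|\le Ce^{-ct}$ for all $|\xi|\ge\rho^{t/2}$.*

*Proof.* We may assume $\xi>0$. Since $F$ has total variation $O(\rho^t)$, we may also assume $\xi\le\rho^{(1+\delta_0/4)t}$. Call $j\in[0,t]$ *good* if $\operatorname{dist}(\xi\tau\rho^{j+n_1-t},\mathbb Z)\ge\delta_0$.

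Write $\xi|\tau|\rho^{n_1}=\omega\rho^N$ with $\omega\in[1,\rho)$. Lemma 2.3 supplies at least $\delta_0t/2-O(1)$ exponents, and at most $\delta_0t/4+O(1)$ of them lie below $N-t$. So there are $\Omega(t)$ good times.

Call a pair $(B,B')$ of nonnegative numbers *valid at time $j$* if every interval $D\subseteq[-1,1]$ satisfies
$$\Big|\int_Df^j(x)\,e(\xi\rho^{j-t}x)\,dx\Big|\le B|D|+B'.$$
The sign of the frequency is irrelevant because $f^j$ is real. The pair $(1,0)$ is always valid.

Put $\delta=1/(4C_0)$. Fix $n$ so large that Lemma 2.2(2) holds for $\delta$ and $n-n_1$, and that $\rho^{-n}(2^{1+n/2}+4)\le\frac14$. Suppose that $(B,B')$ is valid at time $j$. For $n'\ge n$, splitting $D$ into pieces of $f^{n'}$ and changing variables bounds the integral at time $j+n'$ by
$$B|D|+B'\big(\tfrac14+C_0|D|\big).\tag{9}$$
This remains true if we make four additional cuts. Thus $(B+C_0B',\,B'/4)$ is valid at time $j+n'$.

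Now let $j$ be good, $n'=n$ and $|D|\ge\delta$. The interval $D$ contains a branch of $f^{n-n_1}$ onto $U$. Cut out the preimages of $U_0$ and $U_1$ in this branch. They differ by a translation of $\pm\tau\rho^{n_1-n}$, and $f^n$ agrees at corresponding points. So their integrals differ by the factor $e(\pm\xi\tau\rho^{j+n_1-t})$, which is bounded away from $1$.

This saves at least $2\gamma B$ in (9), for some constant $\gamma\in(0,\frac12]$. For every $D$, long or short, the saving is therefore at least $\gamma B(|D|-\delta)$. Hence
$$\big((1-\gamma)B+C_0B',\ B'/4+\gamma\delta B\big)$$
is valid at time $j+n$.

The quantity $B+2C_0B'$ does not increase in a step of the first kind, and it shrinks by a factor $1-\gamma/2$ in a step of the second kind. Choose $\Omega(t)$ good times in $[0,t-2n]$ that are at least $2n$ apart, and alternate the two kinds of step. ∎

**Lemma 4.2.** *Let $g$ be a network of size $s$ with values in $[-1,1]$, let $\psi\in L^1(\mathbb R)$ satisfy $|\psi|\le4$, and let $0<\varepsilon<1$. Then, for a constant $C_\varepsilon$ depending only on $\varepsilon$,*
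$$\Big|\int_{-1}^1\psi g\Big|\le32\varepsilon+C_\varepsilon^{\,s+1}\sup|\widehat\psi|.$$

*Proof.* Let $\tilde g=g\mathbf 1_{[-1,1]}$. Take independent uniform $x\in[-2,2]$ and $y\in[-1,1]$. The integral equals $4\,\mathbb E[(\psi\tilde g)(x+y)]$.

We evaluate the network at $x+y$, keeping each value in the form $a(x)+b(y)$. Each gate needs one comparison of the form $\alpha(x)\ge\beta(y)$. For a ReLU it is $a\ge-b$. For a floor gate it is the carry in
$$\lfloor a+b\rfloor=\lfloor a\rfloor+\lfloor b\rfloor+\mathbf 1[\{a\}\ge1-\{b\}].$$
So $s'=s+O(1/\varepsilon)$ adaptive comparisons determine $\tilde g(x+y)$ to within $\varepsilon$.

We carry out each comparison in rounds. On the current product set $X\times Y$, let $\theta$ be a median of $\alpha$ on $X$. Split into nine product sets according to the signs, possibly zero, of $\alpha-\theta$ and $\beta-\theta$. The comparison stays undecided only if both signs are positive or both are negative. This has conditional probability at most $\frac12$.

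The expected total number of rounds is at most $2s'$. Stop after $\lceil2s'/\varepsilon\rceil$ rounds. Outside an event of probability at most $\varepsilon$, we obtain at most $9^{\lceil2s'/\varepsilon\rceil}$ disjoint product sets. On each, $\tilde g(x+y)$ is within $\varepsilon$ of a constant in $[-1,1]$.

The exceptional event and the rounding each contribute at most $16\varepsilon$. On each product set, Plancherel's theorem gives $|\iint_{X\times Y}\psi(x+y)|\le\sqrt{|X||Y|}\,\sup|\widehat\psi|$. Summing proves the lemma. ∎

*Proof of Theorem 1.3.* First let $\rho$ be as in Lemma 4.1. By Lemma 2.2, $f^t$ has at most $C_1\rho^t$ pieces. Put $h=\rho^{-t}/C_1$ and
$$\psi(x)=2F(x)-F(x+h)-F(x-h).$$
The points $x$ and $x+h$ share a piece on a set of measure at least $1$. Therefore
$$\int\psi F=\int\big(F(x+h)-F(x)\big)^2dx\ge C_1^{-2}.$$
Also $\widehat\psi(\xi)=(2-2\cos2\pi h\xi)\widehat F(\xi)$. The first factor is $O(\rho^{-t})$ for $|\xi|\le\rho^{t/2}$, and Lemma 4.1 covers the other frequencies. So $\sup|\widehat\psi|\le Ce^{-ct}$.

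Let $\varepsilon=C_1^{-2}/40$, and let $g$ have size $s$ and error at most $\varepsilon$. Clipping $g$ to $[-1,1]$ costs two gates and does not increase the error. Then $\int_{-1}^1\psi g\ge36\varepsilon$. Lemma 4.2 gives $4\varepsilon\le C_\varepsilon^{s+3}Ce^{-ct}$, so $s=\Omega(t)$.

For $\rho\le\sqrt2$ and $|y|\le1$ we have
$$f^2\big((1-\rho)y\big)=(1-\rho)\big(\rho^2|y|-1\big).$$
So $f^2$, restricted to an invariant subinterval, is affinely conjugate to the tent map of slope $\rho^2$. A linear lower bound for $\rho^2$ thus transfers to $\rho$, with a smaller constant error. For odd $t$, first append one copy of $f$ to the network.

Repeated squaring brings every slope into $(\sqrt2,2]$. The $2^j$-th roots of $2$ and of the exceptional slopes still form a set of dimension zero. ∎

## 5 Discussion

Oscillation counting treats all tent maps alike, but floor gates separate them. The cost per iteration, $S_\rho(t)/t$, tends to $\log_2\rho$ for all but countably many slopes, so the base $\rho$ in the bounds of CNP cannot be improved in this model. Within $(\sqrt2,2]$ the cost vanishes only at the golden ratio and at $2$, the two examples on which the theory was built.

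We have not determined the exact rate at the remaining algebraic integers. For networks without floor gates, our results leave the rate between $\log_2\rho$ and $1$. By Theorem 1.2, any proof of a larger rate for a typical slope must use a property that floor gates destroy.
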